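# Computational Limits of Subsampling for Large Sample Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** How small can a subsample be if its logistic fit must be as accurate as the fit to all $n$ observations? We show that the limit is computational. Consider a coefficient vector of bounded norm and $d$ sub-Gaussian covariates that are nondegenerate, independent given a latent variable, and efficiently simulable, with $d$ at least a fixed power of $n$. Under the standard worst-case hardness assumption for lattice problems, no polynomial-time algorithm finds such a subsample of size $n^{1/2-\delta}$, even if it is told the true parameter. This holds for the unweighted fit, and for the inverse probability weights of optimal subsampling and local case-control offsets computed from a separate pilot. Yet $d+1$ observations suffice if the covariates have a normal component and $d\le n^{1/40}$. Conversely, a one-pass two-step algorithm succeeds with size $r$ whenever $\sqrt{nd\log n}\ll r\ll n$, and this is unconditionally optimal, up to a factor $n^{o(1)}$, for sequential selection with an unweighted fit. Under a subexponential hardness assumption, for $d$ between a power of $\log n$ and $n^{o(1)}$, the polynomial-time optimum for the unweighted fit is $n^{1/2+o(1)}$.

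## 1 Introduction

A massive data set is often replaced by a small part of itself. The analyst then wants to know how much must be kept to lose no statistical accuracy. Two examples motivate the question.

**Example 1.** *Data extracts.* An agency releases a small extract of a large register. Users who fit a standard model to the extract should obtain essentially the coefficients given by the whole register.

**Example 2.** *Data pruning.* A training set is reduced before a classifier is fitted. Sorscher et al. (2022) argued that good pruning can make the error decay exponentially in the number of retained examples. This raises the question of what decay a feasible algorithm can deliver.

We study logistic regression. The observations $(x_i,y_i)\in\mathbb R^d\times\{0,1\}$, $i=1,\dots,n$, are independent and identically distributed (i.i.d.), with
$$P(y_i=1\mid x_i)=\sigma(x_i^T\beta_0),\qquad \sigma(t)=1/(1+e^{-t}).\tag{1}$$
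The full data maximum likelihood estimator (MLE) $\hat\beta$ has error $O_P(\sqrt{d/n})$. We say that a subsample estimator has *full data accuracy* if its error is also $O_P(\sqrt{d/n})$.

Wang, Zhu and Ma (2018) found the sampling probabilities that minimize the asymptotic mean squared error of an inverse probability weighted fit. Ting and Brochu (2018) treated general influence functions. Fithian and Hastie (2014), Wang (2019) and Wang and Kim (2022) gained efficiency through conditional likelihoods. These methods sample independently given a pilot. In regular problems their error has order $r^{-1/2}$ for subsample size $r$, so full data accuracy takes a fixed fraction of the data.

Dependent selection can do better. Balanced sampling (Deville and Tillé, 2004) and thinning (Dwivedi and Mackey, 2024) approximate averages at nearly the rate $1/r$. Ma et al. (2018) showed that the best subset for estimating a normal mean is far more accurate still, and they searched for good logistic subsets by integer programming. The lower bounds known to us concern worst-case data (Munteanu et al., 2018) or restricted rules such as score-based pruning (Ayed and Hayou, 2023). They leave open what an arbitrary efficient algorithm can achieve on ordinary random data.

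This paper makes two contributions.

1. *A lower bound for all polynomial-time selection.* For the covariates and fitting rules of Section 2, and under a lattice hardness assumption, the error cannot decay polynomially faster than $1/r$. Full data accuracy then requires nearly $\sqrt n$ observations. For covariates with a normal component and moderate $d$, subsamples of size $d+1$ with that accuracy exist, so the obstacle is one of computation.
2. *Matching algorithms.* For $d$ between a power of $\log n$ and $n^{o(1)}$, and under a subexponential hardness assumption, we determine the exponent of the optimal subsample size and its dependence on the range of the weights. We also give a two-step algorithm with selection cost $O(nd)$. Among sequential rules with an unweighted fit, it is optimal in both $n$ and $d$ up to a factor $n^{o(1)}$.

The closest precedent for the lower bound is Vafa and Vaikuntanathan (2025), who derived the hardness of balancing normal or uniform vectors from lattice problems; see also Bogdanov et al. (2025). We use their idea of hiding a lattice instance in the fine digits of random vectors. Our vectors are scores: covariates, possibly discrete, multiplied by scalars that depend in an essentially arbitrary way on those covariates and on earlier data. The main new step is a reduction that handles such vectors.

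Section 2 gives the lower bound. Section 3 compares optimal subsamples with and without a time limit. Section 4 studies the two-step algorithm, and Section 5 discusses what remains open. All proofs are in the Supplementary Material.

## 2 General Subsampling Algorithm and its Computational Limit

A *fitting rule* attaches to observation $i$ a 1-Lipschitz function $\psi_i:\mathbb R\to[-1,1]$. This function may depend on observations $1,\dots,i$ and on an independent random seed.

> **Algorithm 1** (General subsampling algorithm)
>
> - **Sampling:** A possibly randomized *selector* reads the full data and returns $S\subseteq\{1,\dots,n\}$.
> - **Estimation:** Let $\hat\beta_S$ solve
> $$\sum_{i\in S}\psi_i(x_i^T\beta)\,x_i=0.\tag{2}$$
> If (2) has no solution or more than one, the error is counted as infinite.

In all lower bounds the selector may also know $\beta_0$ and the covariate distribution. Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. The dimension, the covariate distribution and $\beta_0$ may change with $n$, but the constants in the assumptions do not. Positive constants $c$ and $C$ depend only on those constants and may change between occurrences.

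**Assumption 1.** We have $(\log n)^2\le d=o(n)$ and $\|\beta_0\|\le K$. For all unit vectors $u$, $E\exp\{(u^Tx)^2/K^2\}\le2$ and $E(u^Tx)^2\ge K^{-2}$.

**Assumption 2.** The coordinates of $x$ are independent given a latent variable $\xi$. There is $\tau>0$ such that, if $x'$ is a conditionally independent copy of $x$, then $P(|x^{(l)}-x'^{(l)}|\ge\tau\mid\xi)\ge\tau$ for each coordinate $l>d/2$.

These assumptions cover independent random signs, centered normal vectors whose covariance eigenvalues lie between two positive constants, and any uniformly sub-Gaussian vector plus independent normal noise of fixed variance. Assumption 2 does not restrict the first half of the coordinates, which can be absorbed into $\xi$. An intercept is therefore allowed.

A nonrandom $\kappa\in[1/n,1]$ is a *floor* for the fitting rule if
$$\min_{i\le n}|\psi_i(x_i^T\beta_0)|\ge\kappa\quad\text{w.h.p.}$$
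Put $L=\exp\{(\log n)^{2/3}\}=n^{o(1)}$. Assumption 1 gives $\max_i|x_i^T\beta_0|\le C\sqrt{\log n}$ w.h.p., which yields the floors below. Here $\tilde\beta$ is a pilot MLE from an initial segment of the data that has length much larger than $d$ and is set aside.

- The unweighted MLE has $\psi_i(t)=y_i-\sigma(t)$ and floor $1/L$.
- The weighted MLE has $\psi_i(t)=w_i\{y_i-\sigma(t)\}$, with $w_i$ determined by the first $i$ observations. If $w_i\in[\omega,1]$, then $\omega/L$ is a floor, provided it is at least $1/n$.
- The mVc weights of Wang, Zhu and Ma (2018) are a special case. After rescaling they equal $\sqrt d/\{L\,|y_i-\sigma(x_i^T\tilde\beta)|\,\|x_i\|\}$, and w.h.p. these all lie in $[L^{-2},1]$. The same holds for their mMSE weights when the information matrix is estimated from the pilot.
- The local case-control fit has $\psi_i(t)=y_i-\sigma(t-x_i^T\tilde\beta)$ and floor $1/L$.

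Thus the standard fitting rules have $\kappa=n^{-o(1)}$.

**Assumption 3.** In time polynomial in $n$, one can compute $d$, $\kappa$, $\beta_0$ and $\psi_i(x_i^T\beta_0)$, draw the seed and $\xi$, and draw each coordinate of $x$ given $\xi$.

We reduce from the short integer solution problem of Ajtai (1996). For a prime $Q$, the problem $\mathrm{SIS}(k,N,Q)$ is as follows: given a uniformly random $A\in\mathbb Z_Q^{k\times N}$, find a nonzero $v\in\mathbb Z^N$ with $Av\equiv0\pmod Q$ and $\|v\|\le Q/k$.

**Theorem 1.** *Let Assumptions 1–3 hold, and let the fitting rule have floor $\kappa$. Let $k\to\infty$ with $k\le d/(4\log^2n)$, and let $Q\in[n^3,2n^3]$ be prime. Suppose that a selector achieves*
$$\|\hat\beta_S-\beta_0\|\le\frac{\kappa\sqrt d}{|S|\,k^2\log^2n}\tag{3}$$
*with probability at least $p$. Then $\mathrm{SIS}(k,6n^5+k,Q)$ can be solved with probability at least $p-o(1)$, using one call to the selector and additional time polynomial in $n$.*

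An accurate subsample has scores that nearly cancel. The reduction generates data so that a hidden linear image of each score is congruent to a column of the SIS matrix, and cancellation then yields a short solution. The scalar $\psi_i(x_i^T\beta_0)$ is not known until $x_i$ has been generated. We therefore guess it first and discard the column if the guess is wrong. Every possible observation survives with the same probability, so discarding does not bias the data.

We use two hardness hypotheses, both for randomized algorithms.

**(H1)** No polynomial-time algorithm approximates the shortest independent vectors problem (SIVP) on all $k$-dimensional lattices within a factor polynomial in $k$.

**(H2)** For some $c_0>0$ and all sequences $N,Q\le\exp(k^{c_0})$, no algorithm running in time $\exp(k^{c_0})$ solves $\mathrm{SIS}(k,N,Q)$ with probability bounded away from zero.

Hypothesis (H1) is a standard assumption of lattice cryptography. We use it through the following result (Micciancio and Regev, 2007; Gentry, Peikert and Vaikuntanathan, 2008). If $N$ and the prime $Q$ are polynomially bounded in $k$, then a polynomial-time algorithm that solves $\mathrm{SIS}(k,N,Q)$ with probability bounded away from zero gives a polynomial-time, polynomial-factor approximation to worst-case SIVP. Hypothesis (H2) is the subexponential form of the hardness of SIS.

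**Theorem 2.** *Let Assumptions 1–3 hold, and let the fitting rule have floor $\kappa$.*

*(a) Assume (H1) and $d\ge n^a$ for some $a>0$. For every $\delta>0$, no polynomial-time selector achieves*
$$\|\hat\beta_S-\beta_0\|\le\frac{\kappa\sqrt d}{|S|\,n^{\delta}}\tag{4}$$
*with probability bounded away from zero for all large $n$.*

*(b) Assume (H2) and $d\ge(\log n)^{C_0}$, where $C_0=4/c_0+3$. The same conclusion holds with $(\log n)^{C_0}$ in place of $n^\delta$.*

*In both cases, for every $\delta>0$, no polynomial-time selector with $|S|\le\kappa n^{1/2-\delta}$ has full data accuracy.*

**Remark.** Real numbers are handled to polynomially many digits, and the selector reads only that many. The proof is written with exact reals. Its integer parts are taken after a uniform random shift, so finite precision changes them with exponentially small probability. Its rounding of $\psi_i(x_i^T\beta_0)$ may be computed from the available digits.

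## 3 Optimal Subsampling Strategies

### 3.1 Minimum size without a time limit

Subsamples far smaller than those in Theorem 2 do exist. The next result uses the second moment method, as in Ma et al. (2018) and Turner, Meka and Rigollet (2020).

**Theorem 3.** *Let Assumption 1 hold. Suppose that $x=\xi+\tau_0z$, where $\tau_0>0$ is fixed and $z\sim N(0,I_d)$ is independent of $\xi$. Let either $r=d+1$ and $d\le n^{1/40}$, or $r=10d$ and $d\le n^{1/4}$. Then the unweighted MLE satisfies*
$$\min_{|S|=r}\|\hat\beta_S-\hat\beta\|=o_P(\sqrt{d/n}).$$

The size $d+1$ is the least possible, because the logistic likelihood of $d$ or fewer observations never has a unique finite maximizer. The exponents $1/40$ and $1/4$ have not been optimized.

### 3.2 Minimum size in polynomial time

The dependence of Theorem 2 on $|S|$ and $\kappa$ is attained by rounding a linear program, as in the cube method of Deville and Tillé (2004). We do this once for each scale of the weights.

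**Theorem 4.** *Let Assumption 1 hold. Let $\omega\in[1/n,1]$, $r\le n$ and $r/\{d\log(2/\omega)\}\to\infty$. There are nonrandom weights $w_i\in[\omega,1]$ and a polynomial-time selector, which does not use $\beta_0$, such that $|S|\le r$ and the weighted MLE satisfies*
$$\|\hat\beta_S-\hat\beta\|\le C\omega d/r\quad\text{w.h.p.}$$

Taking $r=(d\log n+\omega\sqrt{nd})\log n$ in Theorem 4 and $\kappa=\omega/L$ in Theorem 2(b) gives the exact exponent.

**Corollary 1.** *Let Assumptions 1–3 and (H2) hold, with $(\log n)^{C_0}\le d\le n^{o(1)}$. Fix $\nu\in[0,1/2]$, and allow weights $w_i\in[n^{-\nu},1]$ determined by the first $i$ observations. Full data accuracy is attainable in polynomial time with subsample size $n^{1/2-\nu+o(1)}$. It is not attainable in polynomial time with size $n^{1/2-\nu-\delta}$ for any $\delta>0$.*

For example, take standard normal covariates in this range of $d$ and an unweighted fit. The smallest accurate subsample has $d+1=n^{o(1)}$ observations, while under (H2) the smallest one that can be found efficiently has $n^{1/2+o(1)}$.

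## 4 Two-Step Algorithm

The selector in Theorem 4 starts by computing $\hat\beta$. For the unweighted fit, a pilot estimate is enough. Write
$$g_i(\beta)=\{y_i-\sigma(x_i^T\beta)\}x_i .$$
Let $B$ be a number of order $\sqrt d$ such that $\max_i\|x_i\|\le B$ w.h.p. The second step below is a version of the self-balancing walk of Alweiss, Liu and Sawhney (2021) for a small sampling fraction.

> **Algorithm 2** (Two-step algorithm)
>
> - **Step 1:** Compute the MLE $\tilde\beta$ from the first $r$ observations. Set $\rho=r/(2n)$, $\Gamma=30B^2\log n$ and $W=0$.
> - **Step 2:** For $i=r+1,\dots,n$, let $t_i$ be $g_i(\tilde\beta)^TW/\Gamma$ truncated to $[-1/2,1/2]$. Draw $\delta_i\sim\mathrm{Bernoulli}(\pi_i)$ with $\pi_i=\rho(1-t_i)$, and add $(\delta_i-\rho)g_i(\tilde\beta)$ to $W$. Return the unweighted MLE from $S=\{i:\delta_i=1\}$.

The cost is $O(nd)$ operations plus two fits of size about $r$ or less.

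### 4.1 Asymptotic properties

**Theorem 5.** *Let Assumption 1 hold, with $r\le n/2$ and $r/(d\sqrt{\log n})\to\infty$. Then Algorithm 2 has $|S|\le r$ w.h.p., and*
$$\|\hat\beta_S-\hat\beta\|=O_P\Big(\frac{d\sqrt{\log n}}{r}+\frac{\sqrt{rd}}{n}\Big).$$
*This is $o_P(\sqrt{d/n})$ if $r/\sqrt{nd\log n}\to\infty$ and $r/n\to0$.*

### 4.2 Optimality among sequential selectors

A selector is *sequential* if its decision on observation $i$ depends only on the first $i$ observations and on independent randomness. Algorithm 2 is sequential. The next bound needs no hardness hypothesis and no limit on time or memory. Related bounds for online vector balancing appear in Gamarnik et al. (2023).

**Theorem 6.** *Let Assumptions 1 and 2 hold, and let the fitting rule have floor $\kappa$. Every sequential selector satisfies*
$$\|\hat\beta_S-\beta_0\|\ge\frac{c\,\kappa\,d}{|S|\,(\log n)^{3/2}}\quad\text{w.h.p.}$$

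Under these assumptions, the least sequential subsample size that gives the unweighted MLE full data accuracy is therefore $\sqrt{nd}$, up to a factor $n^{o(1)}$.

## 5 Discussion

Dependent selection improves the subsampling rate from $r^{-1/2}$ to $r^{-1}$ at the cost of one pass. Under the stated covariate and hardness assumptions, no polynomial amount of further computation improves that exponent for the standard fitting rules. Three issues remain.

1. For general polynomial-time selectors, a factor $\sqrt d$ separates Theorems 2 and 4. It is absorbed in $n^{o(1)}$ in Corollary 1, and Theorem 6 removes it for sequential selectors. We have not removed it in general.
2. The lower bounds concern estimators defined by (2). They do not cover weights tuned after seeing all the data, or corrections that use full data moments (Su, Wang and Wang, 2023). Such a restriction is necessary. By Carathéodory's theorem, freely chosen weights on at most $d+1$ observations make $\hat\beta$ an exact root.
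3. The hardness result needs $d$ to grow. For fixed $d$, all subsets of size $d+1$ can be searched in polynomial time. The transition between constant and polylogarithmic dimension is not settled here.

## References

Ajtai, M. (1996). Generating hard instances of lattice problems. *STOC*.

Alweiss, R., Liu, Y. P. and Sawhney, M. (2021). Discrepancy minimization via a self-balancing walk. *STOC*.

Ayed, F. and Hayou, S. (2023). Data pruning and neural scaling laws: fundamental limitations of score-based algorithms. arXiv:2302.06960.

Bogdanov, A., Rosen, A., Vafa, N. and Vaikuntanathan, V. (2025). Adaptive robustness of hypergrid Johnson–Lindenstrauss. Preprint.

Deville, J.-C. and Tillé, Y. (2004). Efficient balanced sampling: the cube method. *Biometrika* 91.

Dwivedi, R. and Mackey, L. (2024). Kernel thinning. *JMLR* 25.

Fithian, W. and Hastie, T. (2014). Local case-control sampling: efficient subsampling in imbalanced data sets. *Ann. Statist.* 42.

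Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* 3.

Gamarnik, D., Kızıldağ, E. C., Perkins, W. and Xu, C. (2023). Geometric barriers for stable and online algorithms for discrepancy minimization. *COLT*.

Gentry, C., Peikert, C. and Vaikuntanathan, V. (2008). Trapdoors for hard lattices and new cryptographic constructions. *STOC*.

Impagliazzo, R., Levin, L. A. and Luby, M. (1989). Pseudo-random generation from one-way functions. *STOC*.

Ma, Y., Nowak, R., Rigollet, P., Zhang, X. and Zhu, X. (2018). Teacher improves learning by selecting a training subset. *AISTATS*.

Micciancio, D. and Regev, O. (2007). Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.* 37.

Munteanu, A., Schwiegelshohn, C., Sohler, C. and Woodruff, D. P. (2018). On coresets for logistic regression. *NeurIPS*.

Sorscher, B., Geirhos, R., Shekhar, S., Ganguli, S. and Morcos, A. (2022). Beyond neural scaling laws: beating power law scaling via data pruning. *NeurIPS*.

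Su, M., Wang, Q. and Wang, R. (2023). A moment-assisted approach for improving subsampling-based MLE with large-scale data. Preprint.

Ting, D. and Brochu, E. (2018). Optimal subsampling with influence functions. *NeurIPS*.

Turner, P., Meka, R. and Rigollet, P. (2020). Balancing Gaussian vectors in high dimension. *COLT*.

Vafa, N. and Vaikuntanathan, V. (2025). Symmetric perceptrons, number partitioning and lattices. arXiv:2501.16517.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, H. (2019). More efficient estimation for logistic regression with optimal subsamples. *JMLR* 20.

Wang, H. and Kim, J. K. (2022). Maximum sampled conditional likelihood for informative subsampling. *JMLR* 23.

Wang, H., Zhu, R. and Ma, P. (2018). Optimal subsampling for large sample logistic regression. *JASA* 113.

---

# Supplementary Material

## S.1 Proofs

For an index set $I$, write
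$$U_I(\beta)=\sum_{i\in I}g_i(\beta),\qquad H_I(\beta)=\sum_{i\in I}\sigma'(x_i^T\beta)x_ix_i^T .$$

### S.1.1 Preliminary lemmas

**Lemma 1.** *Let Assumption 1 hold.*

*(a) W.h.p., $\|\sum_{i\in S}x_ix_i^T\|\le C(d+|S|\log n)$ for all $S$. In particular $\max_i\|x_i\|^2\le Cd$. Under Assumption 2, also $\min_i\|x_i\|^2\ge cd$ w.h.p.*

*(b) Let $I$ be independent of the data, with $|I|\ge Cd$. With probability at least $1-2e^{-c|I|}$, we have $\|\sum_{i\in I}x_ix_i^T\|\le C|I|$ and, for all $\|\beta\|\le K+2$ and unit $u$,*
$$u^TH_I(\beta)u\ge c|I|,\qquad\sum_{i\in I}\{u^Tg_i(\beta)\}_+\ge c|I|.$$

*Proof.* For fixed $S$, Markov's inequality and a $1/4$-net of the sphere give
$$P\Big(\Big\|\sum_{i\in S}x_ix_i^T\Big\|>2K^2t\Big)\le9^d2^{|S|}e^{-t}.$$
For (a), take $t=3d+3|S|\log n$ and sum over $S$. For (b), take $t=3d+2|I|$.

Under Assumption 2 and given $\xi$, each coordinate $l>d/2$ has absolute value at least $\tau/2$ with probability at least $\tau/2$. Chernoff's inequality and $d\ge\log^2n$ give the lower bound in (a).

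For the rest of (b), consider the event
$$\{|x^T\beta|\le C,\ (2y-1)u^Tx\ge c\}.$$
The Paley–Zygmund inequality bounds $P(|u^Tx|\ge c)$ away from zero. For large $C$, at least half of this probability remains after imposing $|x^T\beta|\le C$ and $|x^T\beta_0|\le C$. Each label then has conditional probability at least $\sigma(-C)$. So the displayed events have probabilities bounded away from zero.

These events are intersections of three half-spaces in $(2y-1)x$, so they form a class of VC dimension $O(d)$. The VC bound (Vershynin, 2018, Section 8.3) and the bounded differences inequality show that their frequencies in $I$ are uniformly within $C\sqrt{d/|I|}+t$ of their probabilities, except with probability $e^{-2|I|t^2}$. Hence each event occurs at least $c|I|$ times, which gives both inequalities. ∎

**Lemma 2.** *Suppose that a smooth concave function has gradient $U$, and that its negative Hessian is at least $\lambda I_d$ on the ball $\|\beta-b\|\le t$. If $\|U(b)\|<\lambda t$, then it has a unique stationary point, and this point is within $\|U(b)\|/\lambda$ of $b$.*

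*Proof.* For unit $u$ and $0\le s\le t$, we have $u^TU(b+su)\le\|U(b)\|-\lambda s$. The maximizer over the ball is therefore interior and at the stated distance. Concavity and local strict concavity give uniqueness. ∎

Let $I$ be nonrandom with $|I|/d\to\infty$. Since $E\|U_I(\beta_0)\|^2\le C|I|d$, Lemma 1(b) gives, w.h.p. and for all $\beta$,
$$\|U_I(\beta)\|\le O_P(\sqrt{|I|d})+C|I|\,\|\beta-\beta_0\|.\tag{S.1}$$
By Lemma 2, the MLE from $I$ is within $O_P(\sqrt{d/|I|})$ of $\beta_0$.

**Lemma 3.** *On the event in Lemma 1(a), every $S$ for which $\hat\beta_S$ is defined satisfies $|S|\ge d$ and*
$$\Big\|\sum_{i\in S}\psi_i(x_i^T\beta_0)x_i\Big\|\le C|S|\log n\,\|\hat\beta_S-\beta_0\|.$$

*Proof.* Uniqueness in (2) forces the selected covariates to span $\mathbb R^d$, so $|S|\ge d$. By (2) and the Lipschitz property, the sum equals $\sum_{i\in S}\theta_ix_ix_i^T(\beta_0-\hat\beta_S)$ with $|\theta_i|\le1$. Now apply Lemma 1(a). ∎

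### S.1.2 Proof of Theorem 1

**Setup.** Put $M=6n^5$ and write the SIS matrix as $A=(A_1,A_2)$, where $A_2$ is $k\times k$. The matrix $A_2$ is invertible modulo $Q$ with probability at least $1-1/(Q-1)$. In that case the columns $a_1,\dots,a_M$ of $A_2^{-1}A_1$ are independent and uniform.

Let $\ell=\lfloor d/(2k)\rfloor$, so that $\ell\ge d/(4k)\ge\log^2n$. Choose $k$ disjoint blocks of $\ell$ coordinates among those with $l>d/2$. Draw a $k\times d$ matrix $\Pi$ whose row $\Pi_j$ has independent $N(0,1/\ell)$ entries on block $j$ and zeros elsewhere. Set
$$h=\frac{\kappa}{Q\log n},\qquad\mathcal G=\{\pm(\kappa+jn^{-4}):j=0,\dots,n^4\}.$$
Let $[t]$ be the point of $\mathcal G$ nearest to $t$, with a fixed rule for ties. Then $|\mathcal G|\le3n^4$, and $|[t]-t|\le n^{-4}$ whenever $\kappa\le|t|\le1$.

**Generating the data.** Draw the seed of the fitting rule. Run the following trial on successive columns $a$ until $n$ observations have been accepted.

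1. Independently draw $\gamma$ uniformly from $\mathcal G$, $\theta$ uniformly from $[0,1)^k$, and the latent variable $\xi$. Draw the coordinates of $x$ outside the blocks, given $\xi$.
2. For each $j\le k$, draw block $j$ of $x$ repeatedly, given $\xi$, until
$$Z^{(j)}:=\lfloor\gamma\,\Pi_jx/h+\theta_j\rfloor\equiv a^{(j)}\pmod Q.\tag{S.2}$$
Abort if this takes more than $nQ$ attempts.
3. Draw $y$ from (1). If $i-1$ observations have been accepted so far, compute $\psi_i$ as though $(x,y)$ were observation $i$. Accept it if $[\psi_i(x^T\beta_0)]=\gamma$.

This takes polynomial time. The next lemma is a form of the leftover hash argument of Impagliazzo, Levin and Luby (1989).

**Lemma 4.** *Draw block $j$ just once. Let $\Delta$ be the total variation distance between the uniform law and the law of $Z^{(j)}$ modulo $Q$ given $(\Pi,\gamma,\theta,\xi)$. Then $E\Delta\le e^{-c\log^2n}$ for large $n$.*

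*Proof.* Let $x$ and $x'$ be conditionally independent draws of the block, and let $q$ be the overall probability that their residues agree. The Cauchy–Schwarz and Jensen inequalities give $E\Delta\le\frac12(Qq-1)^{1/2}$.

Put $V=\gamma\,\Pi_j(x-x')/h$. Averaging over $\theta_j$ gives
$$q=E\sum_{m\in\mathbb Z}(1-|V-mQ|)_+ .$$
By Assumption 2 and Chernoff's inequality, $\|x-x'\|^2\ge\tau^3\ell/2$ except with probability $e^{-\tau\ell/8}$. Given such $x$, $x'$ and given $\gamma$, the variable $V$ is normal with variance $s^2\ge\tau^3Q^2(\log n)^2/2$. By Poisson summation, its density modulo $Q$ is at most
$$\frac1Q\Big(1+2\sum_{m\ge1}e^{-2\pi^2m^2s^2/Q^2}\Big).$$
The function $(1-|v|)_+$ integrates to one. Hence
$$Qq-1\le3e^{-\pi^2\tau^3\log^2n}+Qe^{-\tau\ell/8},$$
and the lemma follows. ∎

**The law of the data.** Define an ideal experiment in which each block is drawn once and $a^{(j)}$ is *defined* as the residue in (S.2).

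Fix $(\Pi,\gamma,\theta,\xi)$. The laws of $a^{(j)}$ in the real and ideal experiments differ by $\Delta$. Given $a^{(j)}$, the block has the same law in both, unless we abort. At most a fraction $2\Delta$ of the residues have probability below $1/(2Q)$, and for any other residue we abort with probability at most $e^{-n/2}$. The two experiments can therefore be coupled to agree except with probability
$$kM\,(3E\Delta+e^{-n/2})=o(1).$$

From now on we work in the ideal experiment, continued for as many trials as needed. In each trial, $(x,y)$ is a fresh draw from the model, independent of $\gamma$, of $\Pi$ and of the past. Given $(x,y)$ and the past, exactly one value of $\gamma$ leads to acceptance. So the acceptance probability is always $1/|\mathcal G|$.

It follows that the accepted observations are i.i.d. from the model and *independent of $\Pi$*. Since $M/|\mathcal G|\ge2n$, w.h.p. $n$ of them are obtained within $M$ trials.

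**Extracting a solution.** Run the selector on the accepted data. Let $\gamma_i$ and $Z_i\in\mathbb Z^k$ belong to accepted observation $i$, and put $U=\sum_{i\in S}\gamma_ix_i$.

Suppose that (3), the floor condition and the event in Lemma 1(a) all hold, which has probability at least $p-o(1)$. Lemma 3 gives
$$\|U\|\le\frac{C\kappa\sqrt d}{k^2\log n}+Cn^{-3}\sqrt d\le\frac{C\,Qh\sqrt d}{k^2}.$$
The last step uses $\kappa\ge1/n$ and $k\le n/\log^2n$.

Because $\gamma_i=[\psi_i(x_i^T\beta_0)]$, the vector $U$ is a function of the data, the seed and the selector's coins. It is thus independent of $\Pi$, and
$$E(\|\Pi U\|^2\mid U)\le\|U\|^2/\ell\le4k\|U\|^2/d .$$
By Markov's inequality, $\|\Pi U\|\le2k^{3/4}\|U\|/\sqrt d$ except with probability $k^{-1/2}$. With probability at least $p-o(1)$, the integer vector $e=\sum_{i\in S}Z_i$ therefore satisfies
$$\|e\|\le\|\Pi U\|/h+n\sqrt k\le CQk^{-5/4}+n\sqrt k=o(Q/k).$$

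Let $v_1\in\{0,1\}^M$ indicate the columns that produced the observations in $S$. It is nonzero, and $\|v_1\|\le\sqrt n=o(Q/k)$. By (S.2), $A_2^{-1}A_1v_1\equiv e\pmod Q$. Hence $v=(v_1,-e)$ solves the SIS instance. ∎

### S.1.3 Proof of Theorem 2

For (a), fix an integer $j>\max(2/a,3/\delta)$. Given a lattice dimension $k$, put $n=k^j$. For large $k$ we have $k\le d/(4\log^2n)$ and $k^2\log^2n\le n^\delta$, so (4) implies (3). Theorem 1 then solves SIS with polynomially bounded parameters in time polynomial in $k$. This contradicts (H1).

For (b), put $n=\lceil\exp(k^{c_0/2})\rceil$. Then $k\le(\log n)^{2/c_0}$, so both $4k\log^2n$ and $k^2\log^2n$ are at most $(\log n)^{C_0}$. Every fixed polynomial in $n$ is eventually below $\exp(k^{c_0})$. Theorem 1 now contradicts (H2).

Finally, full data accuracy with $|S|\le\kappa n^{1/2-\delta}$ would give (4) w.h.p. with $\delta/2$ in place of $\delta$. Both (a) and (b) exclude this. ∎

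### S.1.4 Proof of Theorem 3

A *transversal* of an array chooses one entry from each row.

**Lemma 5.** *Let $d+1\le r\le10d$, let $m\ge d$, and let $d$ be large. Consider an $r\times m$ array of i.i.d. vectors $G=\mu+z$. Here $z\sim N(0,I_d)$ is independent of $\mu$, $E\mu=0$ and $\|\mu\|^2\le Cd$. With probability at least $c$, some transversal $T$ satisfies*
$$\Big\|\sum_TG\Big\|\le Cd\,m^{-3r/(4d)},\qquad\sum_TGG^T\succeq\frac{1}{4d^3}I_d .$$

*Proof.* Put $Y_T=r^{-1/2}\sum_TG$ and $\mu_T=r^{-1/2}\sum_T\mu$. Since $E\|\mu_T\|^2\le Cd$, two applications of Markov's inequality show that, with probability at least $1/2$, at least half of all transversals have $\|\mu_T\|^2\le4Cd$. Call these transversals regular, and condition on such values of the $\mu$'s.

Let $\varepsilon=C_1m^{-3r/(4d)}$, which is at most one for large $d$. Let $E_T=\{\|Y_T\|\le\varepsilon\sqrt d\}$. For regular $T$, the density of $Y_T$ on this ball is at least $e^{-Cd}$. So, for a suitable constant $C_1$,
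$$p_T:=P(E_T)\ge(c\varepsilon)^d\ge2^rm^{-3r/4}.\tag{S.3}$$

Take $d$ orthonormal contrasts of the $r$ vectors in $T$, each orthogonal to the constant vector. They are independent normal vectors with identity covariance, and they are independent of $Y_T$. Let $F_T$ be the event that the square matrix they form has least singular value at least $t=1/(2d^{3/2})$. If $F_T$ fails, some column is within $t\sqrt d$ of the span of the others. Hence $P(F_T^c)\le d^{3/2}t=1/2$. The event $E_T\cap F_T$ implies both conclusions of the lemma.

Let $X$ be the average of $1(E_T\cap F_T)/p_T$ over regular $T$. Then $EX\ge1/2$.

Suppose that regular $T$ and $T'$ share $j$ entries, and put $\varrho=j/r$. At centered values $v$ and $v'$, the ratio of the joint density of $(Y_T,Y_{T'})$ to the product of its marginals is
$$(1-\varrho^2)^{-d/2}\exp\Big\{\frac{2\varrho\,v^Tv'-\varrho^2(\|v\|^2+\|v'\|^2)}{2(1-\varrho^2)}\Big\}.$$
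On $E_T\cap E_{T'}$ we have $\|v\|^2,\|v'\|^2\le Cd$. For $j\le3r/4$ it follows that
$$P(E_T\cap E_{T'})/(p_Tp_{T'})\le e^{C\varrho d}\le e^{Cj}.$$
For larger $j$, (S.3) bounds the same ratio by $2^{-r}m^{3r/4}$.

The overlap $J$ of two uniformly chosen transversals is Binomial$(r,1/m)$, and $P(J>3r/4)\le2^rm^{-3r/4}$. Therefore
$$EX^2\le4\{(1+e^C/m)^r+1\}\le C.$$
Finally, $P(X>0)\ge(EX)^2/EX^2\ge c$. ∎

Now we prove Theorem 3. Let $I_0$ consist of the first $n_0=\lfloor n/\log n\rfloor$ indices, and let $b$ be the MLE from the remaining observations. The full data score at $b$ is $U_{I_0}(b)$, which is $O_P(\sqrt{n_0d})$ by (S.1). Lemmas 1 and 2 give
$$\|b-\hat\beta\|=o_P(\sqrt{d/n}).$$
Condition on $b$, with $\|b\|\le K+1$. It suffices to find, w.h.p., a set $S\subseteq I_0$ of size $r$ with $\|\hat\beta_S-b\|=o(n^{-1/2})$.

**A normal component of the score.** Write $b=\|b\|u$ with $u$ a unit vector. Put $s=2y-1$ and $a=sx=tu+v$, where $v\perp u$. Let $\phi$ denote the centered normal density with variance $\tau_0^2$ in each coordinate, in any dimension. Given $\xi$, the pair $(s,a)$ has density $\phi(a-s\xi)\,\sigma(a^T\beta_0)$.

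The score at $b$ is $g=\sigma(-a^Tb)a$. Thus
$$2g=t'u+v',\qquad(t',v')=(t,v)/\lambda(t),\qquad\lambda(t)=(1+e^{\|b\|t})/2 .$$
For $|t|\le2/d$, both $\lambda$ and $dt'/dt$ equal $1+O(1/d)$. The map $(t,v)\mapsto(t',v')$ is injective there and its image contains $\{|t'|\le1/d\}$. Its inverse has Jacobian $\lambda^{d-1}dt/dt'\ge c$.

Put $\mu=s(\xi-uu^T\xi)$. Given $\xi$, the part of the law of $(s,t',v')$ that comes from $|t|\le2/d$ has density
$$f\ge c\,\phi(t-su^T\xi)\,\phi(\lambda v'-\mu)\,\sigma(a^T\beta_0)\qquad\text{for }|t'|\le1/d.\tag{S.4}$$

Call $\xi$ good if $\|\xi\|\le C\sqrt d$, $|u^T\xi|\le C$ and $|\beta_0^T\xi|\le C$. Since $E\xi\xi^T\preceq Exx^T$, this has probability at least $1/2$ for large $C$. Define a reference law $\mathcal R$ as follows. Condition $\xi$ to be good and take an independent uniform sign $s$. Then independently draw $t'\sim N(0,d^{-3})$ and $v'\sim N(\mu,\tau_0^2I)$ on $u^\perp$. Relative to the same base measure as $f$, the density of $\mathcal R$ satisfies $f_{\mathcal R}\le d^{3/2}\phi(v'-\mu)$.

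Let $\mathcal E$ be the set on which $\xi$ is good and
$$|t'|\le1/d,\qquad\|v'-\mu\|\le2\tau_0\sqrt d,\qquad|\beta_0^T(v'-\mu)|\le C\sqrt{\log n}.$$
Normal tail bounds give $\mathcal R(\mathcal E^c)\le n^{-2}$. On $\mathcal E$ we have $\|\lambda v'-\mu\|^2\le\|v'-\mu\|^2+C$ and $|a^T\beta_0|\le C\sqrt{\log n}$. So (S.4) gives $f\ge\theta f_{\mathcal R}$ on $\mathcal E$, where $\theta=1/(d^{3/2}L)$.

Mark each observation of $I_0$ that has $|t|\le2/d$ and lies in $\mathcal E$, independently with probability $\theta f_{\mathcal R}/f$. W.h.p. at least $\theta n_0/2$ observations are marked. They are i.i.d. from $\mathcal R(\cdot\mid\mathcal E)$, and they can be coupled with i.i.d. draws from $\mathcal R$ except with probability $1/n$. They all satisfy $|x^Tb|\le1$ and $\|x\|\le C\sqrt d$.

**Choosing the subsample.** Let $D=d^{-3/2}uu^T+\tau_0(I_d-uu^T)$. Under $\mathcal R$, the vector $G=2D^{-1}g$ has the form required in Lemma 5.

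Arrange marked observations into $\lceil\log n\rceil$ disjoint $r\times m$ arrays, with $m=\lfloor n/(rd^{3/2}L^2)\rfloor$. For large $n$, we have $m\ge n^{0.93}$ in the first case of the theorem and $m\ge n^{0.37}$ in the second. In both cases $m\ge d$. By Lemma 5 and independence, w.h.p. one of the arrays has a transversal $S$ with
$$\|U_S(b)\|\le Cd\,m^{-3r/(4d)},\qquad\sum_Sxx^T\succeq\sum_Sgg^T\succeq\frac{1}{16d^6}I_d .$$

For $\|\beta-b\|\le d^{-1/2}$, the selected values $x^T\beta$ are bounded, so $H_S(\beta)\succeq cd^{-6}I_d$. The quantity $d^7m^{-3r/(4d)}$ is at most $n^{-0.52}$ in the first case and at most $n^{-1}$ in the second. Lemma 2 therefore applies and gives $\|\hat\beta_S-b\|=o(n^{-1/2})$. ∎

### S.1.5 Proof of Theorem 4

Write $g_i=g_i(\hat\beta)$, and suppose that $I$ satisfies Lemma 1(b). The convex set $\{\sum_{i\in I}t_ig_i:t_i\in[0,1]\}$ has support function $\sum_{i\in I}(u^Tg_i)_+$. It therefore contains the centered ball of radius $c_1|I|$, for a constant $c_1>0$.

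For any $v$ in this ball, linear programming finds a basic solution of $\sum t_ig_i=v$, which has at most $d$ fractional coordinates. Rounding them independently and without bias gives mean squared error at most $d\max_i\|g_i\|^2/4$. The method of conditional expectations then finds $I'\subseteq I$ with
$$\Big\|\sum_{i\in I'}g_i-v\Big\|\le C_1d.\tag{S.5}$$

Let $J=\lfloor\log_2(1/\omega)\rfloor$. Fix disjoint index sets $I_*$ and $I_0$ of size $\lfloor r/3\rfloor$, and $I_1,\dots,I_J$ of size $\lceil C_2d\rceil$. Here $C_2\ge2C_1/c_1$ is large enough for Lemma 1(b). The total size is at most $r$ for large $n$, and w.h.p. Lemma 1(b) holds for all of these sets. Give weight $2^{-j}$ to $I_j$ and weight one to all other observations.

Select all of $I_*$. By (S.1), its score at $\hat\beta$ is $O_P(\sqrt{rd})=o_P(r)$. By (S.5), adding a subset of $I_0$ reduces the norm of the total score to at most $C_1d$.

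Suppose that the weighted total $R$ has norm at most $2^{-(j-1)}C_1d$ before $I_j$ is used. Apply (S.5) to $I_j$ with $v=-2^jR$, which has norm at most $2C_1d\le c_1|I_j|$. The new weighted total has norm at most $2^{-j}C_1d$.

The final weighted score has norm at most $2\omega C_1d$. The set $I_*$ alone supplies curvature $cr$ on the unit ball around $\hat\beta$, so Lemma 2 gives the result. The construction works equally well with an approximation to $\hat\beta$ within $n^{-3}$, which can be computed in polynomial time. ∎

### S.1.6 Proof of Theorem 5

Condition on the data, with $\max_i\|x_i\|\le B$. Write $g_i=g_i(\tilde\beta)$ and $\alpha=\rho/\Gamma$, so that $\alpha\|g_i\|^2\le1$. The variables $\zeta_i=\delta_i-\pi_i$ are martingale differences. They satisfy $|\zeta_i|\le1$ and have conditional variance at most $3\rho/2$.

Define an untruncated process by $W_r=0$ and
$$e_i=\zeta_i-\alpha g_i^TW_{i-1},\qquad W_i=W_{i-1}+e_ig_i=(I_d-\alpha g_ig_i^T)W_{i-1}+\zeta_ig_i .$$
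Until the first truncation, $W_i$ is the state of the algorithm and $e_i=\delta_i-\rho$.

**The imbalance.** Fix $i$ and a vector $u$. Put $u_i=u$ and $u_{j-1}=(I_d-\alpha g_jg_j^T)u_j$. Then
$$u^TW_i=\sum_{j\le i}(g_j^Tu_j)\zeta_j,\qquad\|u_{j-1}\|^2\le\|u_j\|^2-\alpha(g_j^Tu_j)^2 .$$
The coefficients $g_j^Tu_j$ are nonrandom and at most $B\|u\|$ in absolute value. By telescoping, their squares sum to at most $\|u\|^2/\alpha$. The predictable variance of the sum is therefore at most $3\Gamma\|u\|^2/2$. In particular,
$$E\|W_n\|^2\le3\Gamma d/2=O(d^2\log n).\tag{S.6}$$

For a martingale with increments bounded by $m$ and predictable variance at most $v$, Freedman's (1975) inequality bounds the two-sided tail at $t$ by $2\exp\{-t^2/(2v+2mt/3)\}$. Taking $u=g_{i+1}$ gives
$$P(|g_{i+1}^TW_i|>\Gamma/2)\le2\exp\{-3\Gamma/(40B^2)\}=2n^{-9/4}.$$
So w.h.p. no truncation occurs.

**The pilot error.** The vector $e=(e_i)$ is a fixed linear function of $\zeta=(\zeta_i)$. For every value of $\zeta$,
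$$e^T\zeta=\|e\|^2+\frac\alpha2\Big(\|W_n\|^2-\sum_ie_i^2\|g_i\|^2\Big)\ge\frac12\|e\|^2 .$$
This linear map thus has norm at most 2, and $Eee^T\preceq6\rho I$.

Put $\Delta_i=g_i(\hat\beta)-g_i$, so that $\|\Delta_i\|\le B|x_i^T(\hat\beta-\tilde\beta)|$. Since $\|\hat\beta-\tilde\beta\|=O_P(\sqrt{d/r})$, Lemma 1(b) gives
$$E\Big\|\sum_{i>r}e_i\Delta_i\Big\|^2\le6\rho\sum_{i>r}\|\Delta_i\|^2\le C\rho nB^2\|\hat\beta-\tilde\beta\|^2=O_P(d^2).\tag{S.7}$$

**Conclusion.** The full data score vanishes at $\hat\beta$. When no truncation occurs, it follows that
$$U_S(\hat\beta)=W_n+\sum_{i>r}e_i\Delta_i-\rho\sum_{i\le r}g_i(\hat\beta).$$
By (S.6), (S.7) and (S.1), its norm is $O_P(d\sqrt{\log n}+\rho\sqrt{rd})$.

Generate $\delta_i=1(V_i\le\pi_i)$ from independent uniform variables $V_i$. Then
$$\{i>r:V_i\le\rho/2\}\subseteq S\subseteq\{i>r:V_i\le3\rho/2\}.$$
W.h.p. the larger set has at most $r$ elements and the smaller has at least $r/10$. The smaller set is independent of the data. By Lemma 1(b), $H_S(\beta)\succeq crI_d$ on the unit ball around $\hat\beta$. Lemma 2 completes the proof. ∎

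### S.1.7 Proof of Theorem 6

Let $W_i=\sum_{j\in S,\,j\le i}\psi_j(x_j^T\beta_0)x_j$. Because the selector is sequential, $W_{i-1}$ is independent of $x_i$. Put $R=K\sqrt{2\log n}$ and $D=cd$, with $c$ as in Lemma 1(a). By Assumption 1, Lemma 1(a) and the floor condition, w.h.p. all $i$ satisfy
$$|W_{i-1}^Tx_i|\le R\|W_{i-1}\|,\qquad\|x_i\|^2\ge D,\qquad q_i:=|\psi_i(x_i^T\beta_0)|\ge\kappa .$$
If observation $i$ is selected, then
$$\|W_i\|^2\ge\|W_{i-1}\|^2-2q_iR\|W_{i-1}\|+q_i^2D.\tag{S.8}$$

Let $t_0=\kappa D/(4R)$. If $\|W_{i-1}\|\le t_0$, then (S.8) gives $\|W_i\|^2\ge\|W_{i-1}\|^2+\kappa^2D/2$. If $\|W_{i-1}\|>t_0$, then minimizing (S.8) over $q_i$ gives
$$\|W_i\|^2\ge(1-R^2/D)\|W_{i-1}\|^2\ge t_0^2/2$$
for large $n$, because $d\ge\log^2n$.

By induction, after $j$ selections the squared norm is at least $\min(j\kappa^2D/2,\ t_0^2/2)$. If $\hat\beta_S$ is defined, then $|S|\ge d$ by Lemma 3, and hence
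$$\|W_n\|\ge c\kappa d/\sqrt{\log n}.$$
The inequality in Lemma 3 now gives the theorem. ∎
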